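\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{enumerate}

\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{Constrained Colluding Eavesdroppers: A Short Proof of the Secure Rate as Defined, and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the lower bound of Mirmohseni and Papadimitratos on the secrecy capacity of the finite-alphabet wiretap channel with constrained colluding eavesdroppers. We use their definitions, in which the eavesdroppers' mappings are part of the code. The proof evaluates their rate at a point mass and then obtains both reliability and secrecy from one application of Jensen's inequality. We also show that the bound is false if it is read as a guarantee against every collusion strategy. For adaptive strategies chosen independently of the codebook, we prove a corrected rate.
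\end{abstract}

\section{Introduction}
In the \emph{wiretap channel} of Wyner \cite{Wyn75}, later generalized by Csisz\'ar and K\"orner \cite{CsiKor78}, the transmitter hides a message by sending one of many codewords assigned to it, chosen at random. The same method protects against several \emph{non-colluding} eavesdroppers, provided the randomness suffices for the strongest of them \cite{Lia09}. At the other extreme, \emph{perfectly colluding} eavesdroppers pool their observations and act as one receiver \cite{Pin09}. Mirmohseni and Papadimitratos \cite{MirPap13} proposed a model between these two, the Wiretap Channel with Constrained Colluding Eavesdroppers (WTC-CCE), where the eavesdroppers can reach each other only through the channel. Their main result \cite[Theorem~1]{MirPap13} is a lower bound on its secrecy capacity. The proof uses typicality decoding, the packing lemma, and two chains of entropy inequalities, each closed by the equivocation bound \cite[Lemma~22.1]{ElgKim11}. We know of no other proof of this result.

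For passive eavesdroppers, more direct arguments exist. Hayashi \cite{Hay06,Hay11} derived secrecy from channel resolvability. Hou and Kramer \cite{HouKra13,HouKra14}, whose proof is the closest to ours, bound the leakage by Jensen's inequality and treat reliability separately by typicality. Yassaee, Aref and Gohari \cite{Yas13} bound the decoding error by Jensen's inequality, and Feder and Merhav \cite{FedMer94} gave a related random coding bound on the equivocation. Recently, Liu and Li \cite{LiuLi26} treated compound wiretap channels with the Poisson matching lemma and a covering argument. The averaging techniques used below come from \cite{Hay11,HouKra13,Yas13}, and we do not claim them as new.

\subsection{Our Contributions}
First, we prove \cite[Theorem~1]{MirPap13} with its rate and its formal definitions unchanged. Two observations shorten the proof. The infimum in the rate is at most its value at a point mass, where the two leakage terms reduce to one; this removes both entropy chains. Then a single inequality bounds the error when applied to the whole codebook, and bounds the leakage when applied to the codewords of one message; this removes typical sets, the packing lemma and the equivocation lemma. No coding theorem is quoted, and the error and the unnormalized leakage decay exponentially.

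Second, we examine what the theorem guarantees. The definitions in \cite{MirPap13} make the eavesdroppers' mappings part of the code, and our proof relies on this. The informal discussion in \cite{MirPap13} suggests more, namely secrecy however the eavesdroppers collude. \emph{That stronger statement is false.} We give a channel on which the stated rate is at least one bit, although one fixed collusion strategy prevents every positive secure rate.

Finally, we prove a corrected rate, with the same two leakage terms, for adaptive strategies chosen independently of the codebook. This result is not needed for the main proof. The Gaussian results of \cite{MirPap13} are not considered here.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:DMC} proves the main theorem. Section~\ref{sec:adaptive} contains the corrected rate and the counterexamples, and Section~\ref{sec:conclusion} concludes.

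\section{Channel Model and Preliminaries}\label{sec:model}
All alphabets are finite, and $\log$ has base $2$. Bold letters denote sequences of length $n$, and $p^n(\bx)=\prod_t p(x_t)$. The \emph{type} of a sequence is its empirical probability mass function (p.m.f.).

The WTC-CCE is a memoryless channel $W(y_0,y_1,y_2|x,s)$. The legitimate transmitter sends $X$ and the legitimate receiver observes $Y_0$. Eavesdropper $j\in\{1,2\}$ sends $X_{je}$ and observes $Y_j$, and $S=(X_{1e},X_{2e})$. In \cite{MirPap13}, the variables $X,Y_0,Y_j$ are called $X_l,Y_l,Y_{je}$. The next two definitions restate \cite[Definitions~1 and~2]{MirPap13}, the second in the case of zero leakage rate.

\begin{defi}\label{def:code}
A code of length $n$ and rate $R$ has the following parts:
\begin{enumerate}[(i)]
\item a message $M$, uniform on $[1:N]$, where $N=\lceil 2^{nR}\rceil$;
\item a randomized encoder from $M$ to $\bX$;
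\item mappings $x_{je,t}=f_{je,t}(y_j^{t-1})$ for $j\in\{1,2\}$ and $1\le t\le n$, which together we call the \emph{strategy};
\item a decoder $g$, with error probability $P_e=\Pr(g(\bY_0)\ne M)$.
\end{enumerate}
The eavesdroppers know the codewords.
\end{defi}

\begin{defi}\label{def:rate}
A secure rate $R$ is achievable if some sequence of codes of rate $R$ satisfies $P_e\to0$ and $\frac1n I(M;\bY_j)\to0$ for $j\in\{1,2\}$. The secrecy capacity $\Cc_s$ is the supremum of these rates.
\end{defi}

\begin{remark}\label{rem:quantifier}
Because of item (iii), Definition~\ref{def:rate} asks only that a suitable strategy \emph{exist}. A sentence in \cite[Definition~1]{MirPap13} adds that the legitimate user does not know the eavesdroppers' mappings. One could take this to require a code that works for \emph{all} strategies. Example~\ref{ex:collusion} shows that Theorem~\ref{thm:main} would then be false, even if the code could be designed with knowledge of the strategy.
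\end{remark}

\section{Discrete Memoryless Channel}\label{sec:DMC}
The first assertion below is \cite[Theorem~1]{MirPap13}.

\begin{theorem}\label{thm:main}
Under Definitions~\ref{def:code} and~\ref{def:rate}, every discrete memoryless WTC-CCE satisfies $\Cc_s\ge\Rc_s^{DM}$, where
\begin{equation}\label{eqn:rate}
\Rc_s^{DM}=\sup_{p(x|s)}\inf_{q(s)}\Big[I(X;Y_0)-\min\Big\{I(X;Y_1,Y_2|S),\ \max_{j=1,2}I(X,S;Y_j)\Big\}\Big]
\end{equation}
and the joint p.m.f.\ is $q(s)p(x|s)W(y_0,y_1,y_2|x,s)$. Moreover, for $0<R<\Rc_s^{DM}$, the codes can be chosen so that $P_e$, $I(M;\bY_1)$ and $I(M;\bY_2)$ decay exponentially in $n$.
\end{theorem}

\begin{IEEEproof}
Rate zero is always achievable, so let $0<R<\Rc_s^{DM}$. Choose $p(x|s)$ for which the infimum exceeds $R$. Fix any letter $s_0$, take the strategy that always sends $s_0$, and put $p=p(\cdot|s_0)$, discarding letters with $p(x)=0$. When $q$ is the point mass at $s_0$, the minimum in \eqref{eqn:rate} equals $\max_{j=1,2} I(X;Y_j)$. Hence, under this p.m.f., some $R_s$ satisfies
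\begin{equation}\label{eqn:gap}
\max_{j=1,2}I(X;Y_j)<R_s<I(X;Y_0)-R.
\end{equation}

\textit{Codebook Generation:} Let $L=\lceil2^{nR_s}\rceil$. The codebook $\Cc$ consists of independent codewords $\bX(m,k)\sim p^n$, for $m\in[1:N]$ and $k\in[1:L]$. Probabilities below include the choice of $\Cc$.

\textit{Encoding:} Draw $K$ uniformly from $[1:L]$ and send $\bX=\bX(M,K)$.

\textit{Decoding:} For $j\in\{0,1,2\}$ and $\by$ of positive probability, define
\[
\Lambda_j(\bx,\by)=\frac{P_{\bY_j|\bX}(\by|\bx)}{P_{\bY_j}(\by)},
\qquad\text{so that}\qquad \sum_{\bx}p^n(\bx)\Lambda_j(\bx,\by)=1.
\]
Write $\Lambda_j$ for $\Lambda_j(\bX,\bY_j)$. The decoder finds a pair $(m,k)$ that maximizes $\Lambda_0(\bX(m,k),\bY_0)$ and outputs $m$.

\textit{Analysis of error and information leakage:} Given $(M,K,\bX,\bY_j)$, each unsent codeword still has law $p^n$, so its value of $\Lambda_j(\cdot,\bY_j)$ has conditional mean $1$. Let $\Bc$ be a set of index pairs that is determined by $M$ and contains $(M,K)$. Jensen's inequality gives
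\begin{equation}\label{eqn:jensen}
\E\log\sum_{(m,k)\in\Bc}\Lambda_j(\bX(m,k),\bY_j)\le\E\log(\Lambda_j+|\Bc|).
\end{equation}
For $j=0$, let $\Bc$ contain all pairs. The sum is always at least $\Lambda_0$, and it is at least $2\Lambda_0$ when the decoder errs. The left side is thus at least $\E\log\Lambda_0+\E P_e$, so
\begin{equation}\label{eqn:error}
\E P_e\le\E\log(1+NL/\Lambda_0).
\end{equation}
For $j\in\{1,2\}$, let $\Bc=\{M\}\times[1:L]$. The sum equals $L\,P_{\bY_j|M,\Cc}(\bY_j|M,\Cc)/P_{\bY_j}(\bY_j)$. The left side is thus $\log L+I(M,\Cc;\bY_j)$, so
\begin{equation}\label{eqn:leak}
I(M;\bY_j|\Cc)\le I(M,\Cc;\bY_j)\le\E\log(1+\Lambda_j/L).
\end{equation}

Since the strategy is constant, $\log\Lambda_j$ is a sum of $n$ independent and identically distributed (i.i.d.) terms of mean $I(X;Y_j)$. Also, $NL\le4\cdot2^{n(R+R_s)}$. By \eqref{eqn:gap}, each right side in \eqref{eqn:error} and \eqref{eqn:leak} is therefore at most $\E\log(1+4\cdot2^{\xi_1+\dots+\xi_n})$, for some i.i.d.\ $\xi_t$ with finitely many values and negative mean. For $u\ge0$ and $0<\rho\le1$, we have $\rho\ln(1+u)\le\ln(1+u^\rho)\le u^\rho$. Hence
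\[
\E\log(1+4\cdot2^{\xi_1+\dots+\xi_n})\le\frac{4}{\rho\ln2}\big(\E\,2^{\rho\xi_1}\big)^n.
\]
At $\rho=0$, the function $\E\,2^{\rho\xi_1}$ has value $1$ and negative derivative, so it is below $1$ for small $\rho>0$. Thus the codebook average of $P_e+I(M;\bY_1)+I(M;\bY_2)$ decays exponentially. For each $n$, choose a codebook that does at least as well as the average.
\end{IEEEproof}

\begin{remark}\label{rem:any}
The derivation of \eqref{eqn:leak} uses only that the outputs depend on $(M,K,\Cc)$ through $\bX$. It therefore holds for every strategy fixed independently of the codebook, with $\Lambda_j$ computed under that strategy.
\end{remark}

\section{Adaptive Eavesdroppers}\label{sec:adaptive}
We now let the eavesdroppers choose the strategy. Fix an input p.m.f.\ $p(x)$. Under the \emph{product} input law $q(s)p(x)$, put
\[
a(q)=I(X;Y_0),\qquad b(q)=\min\Big\{I(X;Y_1,Y_2|S),\ \max_{j=1,2}I(X,S;Y_j)\Big\}.
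\]
Let $\Qc$ be a nonempty closed set of p.m.f.s $q$. Call a sequence of strategies, one for each $n$, \emph{admissible} if, for $\bX\sim p^n$, the distance from the type of $\bS$ to $\Qc$ tends to zero in probability. If $\Qc$ contains all p.m.f.s, then every sequence is admissible.

\begin{theorem}\label{thm:adaptive}
For a discrete memoryless WTC-CCE, suppose that
\begin{equation}\label{eqn:adaptive}
0<R<\min_{q\in\Qc}a(q)-\max_{q\in\Qc}b(q).
\end{equation}
There are random codebooks $\Cc$, with encoders and decoders of rate $R$ that do not depend on the strategy, such that
\[
\E P_e\to0\qquad\text{and}\qquad\tfrac1nI(M;\bY_j|\Cc)\to0,\quad j\in\{1,2\},
\]
for every admissible sequence of strategies fixed independently of $\Cc$.
\end{theorem}

\begin{IEEEproof}
We use a standard universal decoder \cite{CsiKorBook}, and a change of measure in the spirit of strong converses for the cut-set bound \cite{FonTan16}. Choose $R_s$ with $\max_\Qc b<R_s<\min_\Qc a-R$, and keep the codebook and the encoder of Theorem~\ref{thm:main}, again discarding letters with $p(x)=0$. Below, $o(1)$ denotes a term that tends to zero in probability.

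\textit{Joint type:} Averaged over the codebook, $X_t$ has law $p$ and is independent of all earlier inputs and outputs, which determine $S_t$. So, for fixed $x$, $s$ and $y=(y_0,y_1,y_2)$, the variables
\[
\mathbf 1\{X_t=x,\ S_t=s,\ (Y_{0,t},Y_{1,t},Y_{2,t})=y\}-\mathbf 1\{S_t=s\}\,p(x)W(y|x,s)
\]
are martingale differences bounded by $1$. Their average over $t$ has second moment at most $1/n$. Let $q$ be a (random) point of $\Qc$ nearest to the type of $\bS$. By admissibility, the joint type of all inputs and outputs is $qpW+o(1)$. By uniform continuity, empirical entropies equal their values under $qpW$ up to $o(1)$. The same holds for the empirical mean of any fixed real function on $\{W>0\}$.

\textit{Decoding:} Let $\hat H$ denote empirical entropy. In place of $\Lambda_0$, the decoder maximizes
\[
d(\bx,\by)=\frac{2^{-n\hat H(\bx|\by)}}{(n+1)^{|\Xc||\Yc_0|}\,p^n(\bx)}.
\]
The numerator equals $\prod_t\kappa(x_t|y_t)$, where $\kappa$ is the conditional type of $\bx$ given $\by$. For fixed $\by$ there are at most $(n+1)^{|\Xc||\Yc_0|}$ conditional types, and for each of them this product sums to $1$ over all $\bx$. Hence $\sum_{\bx}p^n(\bx)d(\bx,\by)\le1$. Markov's inequality and a union bound over the unsent codewords give
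\[
\E P_e\le\E\min\{1,\ NL/d(\bX,\bY_0)\}.
\]
This tends to zero, because $\frac1n\log d(\bX,\bY_0)=a(q)+o(1)$ and $R+R_s<\min_\Qc a$.

\textit{Analysis of information leakage:} Fix $j\in\{1,2\}$ and let $\bar j=3-j$. We use $W$ also for its marginals and conditionals, defined arbitrarily on null events. The law of $(\bX,\bY_1,\bY_2)$ is
\[
P(\bx,\by_1,\by_2)=\prod_t p(x_t)W(y_{1,t},y_{2,t}|x_t,s_t),
\]
where $s_t$ is given by the strategy. Form a law $P'$ by keeping the strategy and replacing $W(y_1,y_2|x,s)$ with either
\[
\text{(A)}\quad\sum_{x'}p(x')W(y_1,y_2|x',s)
\qquad\text{or}\qquad
\text{(B)}\quad Q(y_j)\,W(y_{\bar j}|x,s,y_j),
\]
where $Q$ is any type of length $n$ on $\Yc_j$. Under (A) the outputs ignore $\bX$, and under (B) the sequence $\bY_j$ has law $Q^n$ for every input. In both cases $\bX\sim p^n$ is independent of $\bY_j$ under $P'$. Evaluating $P$ and $P'$ at $(\bX,\bY_1,\bY_2)\sim P$, we obtain
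\[
\E\Big[\Lambda_j\frac{P'}{P}\Big]\le\sum_{\by:\,P_{\bY_j}(\by)>0}P'_{\bY_j}(\by)\sum_{\bx}p^n(\bx)\Lambda_j(\bx,\by)\le1.
\]
There are at most $1+(n+1)^{|\Yc_j|}$ laws $P'$. By Markov's inequality and a union bound, with probability tending to one, $\Lambda_jP'\le2^{\sqrt n}P$ holds for all of them.

For (A), the joint type gives $\frac1n\log(P/P')=I(X;Y_1,Y_2|S)+o(1)$. For (B), with $Q$ equal to the observed type of $\bY_j$, it gives
\[
\frac1n\log\frac{P}{P'}=\hat H(\bY_j)+\frac1n\sum_t\log W(Y_{j,t}|X_t,S_t)=I(X,S;Y_j)+o(1).
\]
Both mutual informations are computed under $qpW$. Thus $\frac1n\log\Lambda_j\le b(q)+o(1)$, and so $\Pr(\Lambda_j>L)\to0$. Also, $\Lambda_j\le1/p^n(\bX)\le\mu^{-n}$, where $\mu=\min_xp(x)$. By \eqref{eqn:leak} and Remark~\ref{rem:any},
\[
I(M;\bY_j|\Cc)\le1+\Pr(\Lambda_j>L)\log(1+\mu^{-n}).
\]
Dividing by $n$ completes the proof.
\end{IEEEproof}

\begin{remark}
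For $\Qc=\{q\}$, the bound in \eqref{eqn:adaptive} is the bracket in \eqref{eqn:rate}, evaluated at $q(s)p(x)$. Suppose instead that $\Qc$ contains all p.m.f.s and that $W(y_0|x,s)$ does not depend on $s$, as in the orthogonal WTC-CCE of \cite{MirPap13}. Then $a$ is constant, and optimizing over $p$ gives \eqref{eqn:rate} with the supremum restricted to inputs independent of $S$.
\end{remark}

Theorem~\ref{thm:adaptive} differs in three ways from a worst-case reading of Theorem~\ref{thm:main}. The input is independent of $S$, the two extrema over $q$ are taken separately, and the strategy is independent of the codebook. The following examples show that none of these restrictions can simply be dropped. The second and third adapt familiar arguments for compound \cite{Lia09} and arbitrarily varying \cite{BBT60,CsiNar88} channels.

\begin{example}[Collusion defeats the rate \eqref{eqn:rate}]\label{ex:collusion}
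Let $X=(A,B,T)\in\{0,1\}^3$. Only eavesdropper~2 transmits, and its input is a bit $S$. The outputs are
\[
Y_0=(A,B,T),\qquad Y_1=(A,T,S),\qquad Y_2=(B,T).
\]
This is an orthogonal WTC-CCE with a noiseless one-bit collusion link. In \eqref{eqn:rate}, let $A,B$ be independent fair bits, independent of $S$, and let $T=S$. For every $q$,
\[
I(X;Y_0)=2+H(S),\qquad I(X,S;Y_1)=I(X,S;Y_2)=1+H(S).
\]
Hence $\Rc_s^{DM}\ge1$. Now let eavesdropper~2 forward what it hears, sending $S_1=0$ and $S_t=B_{t-1}$ for $t\ge2$. Then $\bY_1$ and the single bit $B_n$ determine $\bY_0$. For every encoder and decoder, Fano's inequality gives
\[
I(M;\bY_1)\ge I(M;\bY_0)-1\ge(1-P_e)nR-2.
\]
No positive secure rate is achievable against this strategy. The inequality can be averaged over a public random codebook, so such codebooks do not help.
\end{example}

\begin{example}[The extrema cannot be merged]
Let $X=(A,B)\in\{0,1\}^2$, let $S$ be a bit sent by eavesdropper~2, and let $Y_2$ be constant. If $S=0$, then $Y_0=(0,A)$ and $Y_1$ is an erasure. If $S=1$, then $Y_0=(1,A,B)$ and $Y_1=A$. For uniform $p$, we have $a(q)=1+q(1)$ and $b(q)\le q(1)$, so $\min_q[a(q)-b(q)]\ge1$. However, reliability under the constant strategy $S=0$ forces $I(M;\mathbf A|\Cc)\ge nR-o(n)$, by Fano's inequality. Under the constant strategy $S=1$, eavesdropper~1 observes $\mathbf A$. Thus no scheme of positive rate serves both strategies.
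\end{example}

\begin{example}[Strategies that use the codebook]
Let $X$ and $S$ be bits, let $Y_0=X+S\in\{0,1,2\}$, and let $Y_1,Y_2$ be constant. For uniform $p$, we have $b=0$. Also $\min_qa(q)>0$, since $a$ is continuous and $\mathrm{Cov}(X,Y_0)=1/4$ for every $q$. Given any encoder and decoder with $N\ge2$, let $\bS$ be an independent encoding of an independent uniform message $M'$. By symmetry, $\Pr(g(\bY_0)=M)=\Pr(g(\bY_0)=M')$, and these two probabilities sum to at most $1+1/N$. So $P_e\ge1/4$ on average over $\bS$, and hence for some fixed sequence sent by the eavesdroppers.
\end{example}

\section{Conclusion}\label{sec:conclusion}
Under the definitions of \cite{MirPap13}, the secure rate for the discrete memoryless WTC-CCE follows from a point-mass evaluation and one averaging inequality. That rate is not a guarantee against arbitrary collusion. The same leakage inequality yields the corrected rate \eqref{eqn:adaptive} for admissible strategies that adapt to the eavesdroppers' observations but not to the codebook. We prove no rate against strategies that depend on the codebook.

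\end{document}
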